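\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\XXX}{\mathcal{X}}
\newcommand{\fail}{\varphi}

\title{Fairness in Influence Maximization on Undirected Networks:\\ The Price of Determinism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lotteries over seed sets make fair influence maximization tractable, but they protect users only before the seeds are drawn. In directed networks, an almost perfect lottery over single seeds may have no deterministic counterpart of bounded size. We show that undirected networks under the Independent Cascade model behave very differently.

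For every lottery of expected size $k$ on such a network and every integer $\ell\ge k$, there is one set of at most $\ell$ seeds under which \emph{every} node stays uninformed with probability at most $\frac{\ell+1}{\ell+1-k}$ times its probability under the lottery. The factor is best possible for all $k$ and $\ell$. In particular, doubling the budget removes all randomness at a factor of $2$, whatever the size of the network. For any list of communities, we compute in polynomial time a set that attains this factor against the optimal maximin lottery, up to an arbitrarily small additive error. Already for a single community, this is a constant-factor bicriteria approximation for minimizing the uninformed population, for which the greedy analysis needs a logarithmic factor more seeds.

We also obtain guarantees on undirected networks without extra seeds. If the optimal lottery has maximin value $1-\fail$, we compute a lottery of value $(1-\sqrt{\fail})^2-\eps$, and one of value $1-5\fail-\eps$ if the communities are single nodes. For directed networks we prove that $1-1/e$ is optimal even when $\fail=0$, unless $P=NP$, and that the gap between correlated and independent seeding is exactly $e/(e-1)$. This answers two questions of Becker, D'Angelo, Ghobadi and Gilbert.
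\end{abstract}

\section{Introduction}
A campaign on a social network starts from a few seed users and relies on word of mouth to reach the others. Choosing $k$ seeds so as to maximize the expected audience is the influence maximization problem~\cite{KKT}. When the campaign carries health advice or news of a public service, it also matters who is left out. Fish et al.~\cite{Fish} and Tsang et al.~\cite{Tsang} therefore maximize the coverage of the worst-off individual or community. In general, this maximin problem has no constant-factor approximation unless $P=NP$~\cite{Fish}.

Becker, D'Angelo, Ghobadi and Gilbert~\cite{BDGG} avoid this obstacle by drawing the seeds from a lottery. They approximate the best lottery within $1-1/e$, up to an additive error, for any number of communities. Such a guarantee holds \emph{ex ante}. A campaign that is run only once, however, uses only one seed set. The experiments in~\cite{BDGG} indicate that the sampled sets are often fair as well, but the theory developed there does not cover this. How much of the fairness of a lottery can be delivered with certainty?

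Two examples illustrate the question. First, take two users joined by a link that transmits with probability $w$ in either direction, and a budget of one seed. A fixed seed leaves the other user uninformed with probability $1-w$. Tossing a coin halves this probability, so randomization gains a factor of $2$. Second, take many sources, and for every set of a hundred sources create a large community that listens to all sources except those. One random source serves every community almost surely, while any hundred fixed seeds leave some community almost entirely uninformed.

The second example needs one-way links. If the listeners could talk back, they would connect the sources with each other. Many networks of interest are symmetric, including the friendship and co-authorship graphs used in~\cite{BDGG}. Yet the guarantees of~\cite{BDGG,Fish,Tsang} make no use of symmetry. We show that, with symmetric transmission probabilities, the first example is representative of the worst case.

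\paragraph{Our Contribution.}
We call the probability that a node stays uninformed its \emph{failure probability}. The failure probability of a community is the average over its members. Let $\fail^*$ be the smallest value such that some lottery of expected size at most $k$ has failure probability at most $\fail^*$ in every community. The set-based maximin optimum of~\cite{BDGG} is then $1-\fail^*$. All our positive results concern the Independent Cascade model on undirected networks, with arbitrary edge probabilities.

In Section~\ref{sec:price}, we determine the price of determinism. For every lottery of expected size at most $k$ and every integer $\ell\ge k$, some set of at most $\ell$ seeds multiplies the failure probability of each node by at most
\[
  \gamma=\frac{\ell+1}{\ell+1-k}
\]
(Theorem~\ref{thm:main}). The choice $\ell=2k-1$ gives $\gamma=2$, and $O(k/\alpha)$ seeds give $\gamma\le1+\alpha$ for $\alpha\in(0,1]$. The factor is tight, and there is no dependence on the number of nodes or communities. The bound is multiplicative, so it retains its strength for the users whom the lottery serves most reliably. The seed set is a local maximum of a simple potential: the expected number of live components that contain a seed, minus a price for each seed. A conditional correlation inequality from percolation theory shows that such a local maximum is small.

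In the same section, we settle two open problems of~\cite{BDGG} for directed networks. The worst-case ratio between the set-based and the node-based optimum, previously known to lie between $5/4$ and $e/(e-1)$, equals $e/(e-1)$ (Lemma~\ref{lem:gap}). Unless $P=NP$, the set-based problem cannot be approximated beyond $1-1/e$, and no constant-factor increase of the budget yields a multiplicative guarantee on failure probabilities (Theorem~\ref{thm:hard}). These two proofs use standard ideas. They show that our positive results need symmetry.

In Section~\ref{sec:alg}, we give algorithms whose running time is polynomial in the input size and $1/\eps$. For arbitrarily many, possibly overlapping, communities, we compute at most $\ell$ seeds under which every community has failure probability at most $\gamma\fail^*+\eps$ (Theorem~\ref{thm:det}). Without exceeding the budget $k$, we compute a lottery of maximin value $(1-\sqrt{\fail^*})^2-\eps$ (Corollary~\ref{cor:node}). The approximation ratio on undirected networks thus tends to $1$ as the optimum does, whereas on directed networks it stays at $1-1/e$. When the communities are single nodes, we reach failure probability $5\fail^*+\eps$ with a lottery over sets of at most $k$ seeds (Theorem~\ref{thm:five}).

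Our algorithmic guarantees are aimed at campaigns that are meant to reach most of their audience. If $\fail^*$ is close to $1$, they require many additional seeds to say anything, and they do not improve on the ratio $1-1/e$ at budget $k$.

\paragraph{Further Related Work.}
Deterministic maximin seeding is a case of multi-objective submodular maximization. For $m$ objectives, Krause et al.~\cite{Krause} match the best set of size $k$ while exceeding the budget by a factor that is logarithmic in $m$ and in the precision. The ratio $1-1/e-\eps$ is attainable when $m$ is constant~\cite{CVZ} or small compared with $k$~\cite{Udwani,Tsang}. Spaeh and Miyauchi~\cite{SM}, for instance, require $k=\Omega(m\eps^{-3}\log m)$. For fixed $m$ and integer $c$, Bajpai, Chekuri and Kulkarni~\cite{BCK} reach a $1-e^{-c}-\eps$ fraction of each target with about $c$ times the optimal cost. Even for one objective, the greedy analysis needs about $k\ln(1/\fail^*)$ seeds to bring the uninformed fraction down to $2\fail^*$; see Goyal et al.~\cite{Goyal}. These results cover more general objectives than ours. For undirected cascades, we remove both the logarithm and the dependence on $m$.

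Khanna and Lucier~\cite{KL} were, to our knowledge, the first to exploit symmetry in influence maximization. They prove that the greedy algorithm has ratio $1-1/e+c$ on undirected networks for a small constant $c>0$, at every level of coverage. Schoenebeck and Tao~\cite{ST} show that the undirected problem is APX-hard.

Our proofs build on the conditional correlation inequality of van den Berg, H\"aggstr\"om and Kahn~\cite{BHK}. Lemma~\ref{lem:share} below is a special case of a lemma that Kozma and Nitzan~\cite{KN} derived from that work in their study of critical percolation. We include its short proof. What is new is its use as a packing bound for a linear program, together with the rounding procedures that this bound supports. The trade-off between budget and failure probability resembles the filtering technique of Lin and Vitter for metric $k$-median~\cite{LV}, although here a user benefits from all seeds jointly and not only from the nearest one. A deterministic analogue is source location with edge-connectivity demands, which is polynomially solvable on undirected graphs with uniform costs~\cite{AIMF}.

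\section{Preliminaries}\label{sec:prelim}

\subsection{Influence Maximization}
An \emph{undirected network} is a graph $G=(V,E,w)$ on $n$ nodes with weights $w:E\to[0,1]$. Networks are undirected throughout, except in Section~\ref{sec:hard}.

\paragraph{Information Diffusion Model.}
In the Independent Cascade model, the seeds are informed at the start. Each newly informed node $u$ makes one attempt to inform each uninformed neighbor $v$, and succeeds independently with probability $w_{uv}=w_{vu}$. At most one attempt is ever made across an edge, so one coin per edge suffices. Declare each edge $e$ \emph{live} independently with probability $w_e$, and let $R_v$ be the node set of the component of $v$ in the live-edge graph. Then $v$ is informed from the seed set $S$ exactly if $R_v\cap S\ne\emptyset$~\cite{KKT}. In a directed network, each arc has its own coin, and $R_v$ consists of the nodes with a live path to $v$.

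\paragraph{Further Notation.}
The failure probability of $v$ is
\[
  \fail_v(S):=\Pr[R_v\cap S=\emptyset],
\]
and $\sigma_v(S):=1-\fail_v(S)$. We are given a list $\CCC$ of non-empty communities $C\subseteq V$. Whenever a quantity is indexed by nodes, the index $C$ denotes its average over $C$. For example, $\fail_C(S)=\frac1{|C|}\sum_{v\in C}\fail_v(S)$. We abbreviate $S\cup\{v\}$ and $S\setminus\{v\}$ by $S+v$ and $S-v$. For a vector $x$, we write $x(S)=\sum_{u\in S}x_u$. Finally, $t^+=\max\{t,0\}$ and $\ones_S$ is the indicator vector of $S$.

\paragraph{A Correlation Inequality.}
We use the following theorem of van den Berg, H\"aggstr\"om and Kahn.

\begin{theorem}[\cite{BHK}]\label{thm:bhk}
Let $v\in V$ and $X\subseteq V-v$, and suppose that the event $A=\{R_v\cap X=\emptyset\}$ has positive probability. If $f,g:2^V\to\mathbb{R}$ are non-decreasing with respect to inclusion, then
\[
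  \E[f(R_v)\,g(R_v)\mid A]\ \ge\ \E[f(R_v)\mid A]\cdot\E[g(R_v)\mid A].
\]
\end{theorem}

\subsection{Fairness via Randomization}
We use the two models of~\cite{BDGG}. The budget $k$ is an integer with $1\le k\le n$.

\paragraph{Set-Based and Node-Based Lotteries.}
Let $\PPP$ be the set of distributions over subsets of $V$ with expected size at most $k$. Let $\XXX=\{x\in[0,1]^V:x(V)\le k\}$. As a lottery, $x\in\XXX$ selects each node $u$ independently with probability $x_u$. For either kind of lottery, $\fail_v$ and $\sigma_v$ denote expectations over the selected set. The two maximin values are
\[
  \opt_\PPP(G,\CCC,k)=\max_{p\in\PPP}\min_{C\in\CCC}\sigma_C(p)
  \qquad\text{and}\qquad
  \opt_\XXX(G,\CCC,k)=\max_{x\in\XXX}\min_{C\in\CCC}\sigma_C(x).
\]
We put $\fail^*:=1-\opt_\PPP(G,\CCC,k)$. This benchmark is at least as demanding as the best node-based lottery and the best set of $k$ seeds.

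\paragraph{The Linear Relaxation.}
For $x\in[0,1]^V$, define
\[
  \mu_v(x):=\E\big[(1-x(R_v))^+\big].
\]
This is the complement of the coverage function in the linear program of~\cite{BDGG}. Note that $\mu_v(\ones_S)=\fail_v(S)$.

\begin{lemma}\label{lem:relax}
For $p\in\PPP$, the vector $x^p$ with $x^p_u=\Pr_{S\sim p}[u\in S]$ lies in $\XXX$, and $\mu_v(x^p)\le\fail_v(p)$ for all $v\in V$.
\end{lemma}
\begin{proof}
We have $x^p(V)=\E_{S\sim p}[|S|]\le k$. For a fixed set $R$, the union bound gives $\Pr_{S\sim p}[S\cap R=\emptyset]\ge(1-x^p(R))^+$. Now average over $R=R_v$.
\end{proof}

\section{Price of Determinism and Hardness}\label{sec:price}

\subsection{Price of Determinism}
For an integer $\ell\ge k$, let $\gamma:=(\ell+1)/(\ell+1-k)$. Then $1<\gamma\le k+1$ and $1-1/\gamma=k/(\ell+1)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $G$ be an undirected network, let $p\in\PPP$, and let $\ell\ge k$ be an integer. There is a set $S$ with $|S|\le\ell$ such that
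\[
  \fail_v(S)\ \le\ \gamma\cdot\mu_v(x^p)\ \le\ \gamma\cdot\fail_v(p)\qquad\text{for all }v\in V.
\]
\end{theorem}

We look for a set in which each seed is needed \emph{for its own sake}: removing it would push its own failure probability above the target. We first show that all such sets are small. We then find one that also meets the target of every other node.

\paragraph{Packing Seeds.}
Call $N\subseteq V$ \emph{separable} if $\fail_v(N-v)>0$ for all $v\in N$. Subsets of a separable set are separable. For a separable set $N$, a node $v\in N$ and any node $u\in V$, define the \emph{share}
\[
  a_N(v,u):=\Pr[\,u\in R_v\mid R_v\cap(N-v)=\emptyset\,].
\]
Different seeds condition on different events, each of which may be very unlikely. Even so, their shares of a node add up to at most one.

\begin{lemma}[Kozma and Nitzan~\cite{KN}]\label{lem:share}
If $N$ is separable, then $\sum_{v\in N}a_N(v,u)\le1$ for every $u\in V$.
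\end{lemma}
\begin{proof}
Let $Z$ be the event that the nodes of $N$ lie in pairwise different live components. By separability, no two of them are joined by a path of edges of weight $1$. With positive probability only edges of weight $1$ are live, so $\Pr[Z]>0$.

Fix $v\in N$, and put $X=N-v$ and $A=\{R_v\cap X=\emptyset\}$. For $B\subseteq V$, let $g(B)$ be the probability that no two nodes of $X\setminus B$ are joined by a live path inside $V\setminus B$. The function $g$ is non-decreasing. The event $R_v=B$ depends only on edges with an endpoint in $B$, and on this event no live edge leaves $B$. Hence $\Pr[Z\mid R_v=B]=g(B)$ for each possible value $B$ of $R_v$ that is disjoint from $X$. Applying Theorem~\ref{thm:bhk} to $g$ and to the indicator $f(B)$ of $u\in B$ gives
\[
  \Pr[u\in R_v,\ Z\mid A]=\E[f(R_v)g(R_v)\mid A]\ \ge\ a_N(v,u)\cdot\Pr[Z\mid A].
\]
As $Z\subseteq A$, this means that $a_N(v,u)\le\Pr[u\in R_v\mid Z]$. On $Z$, the events $\{u\in R_v\}$ for $v\in N$ are disjoint, and summing over $v$ proves the claim.
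\end{proof}

\begin{lemma}\label{lem:pack}
For every separable set $N$ and every $x\in\XXX$,
\[
  \sum_{v\in N}\frac{\mu_v(x)}{\fail_v(N-v)}\ \ge\ |N|-k .
\]
In particular, if a set $N$ satisfies $\fail_v(N-v)>\gamma\,\mu_v(x)$ for all $v\in N$, then $|N|\le\ell$.
\end{lemma}
\begin{proof}
Let $v\in N$. We restrict the expectation that defines $\mu_v(x)$ to the event $R_v\cap(N-v)=\emptyset$ and use $t^+\ge t$. This yields
\[
  \mu_v(x)\ \ge\ \fail_v(N-v)\cdot\Big(1-\sum_{u\in V}x_u\,a_N(v,u)\Big).
\]
Divide by $\fail_v(N-v)$ and sum over $v$. By Lemma~\ref{lem:share}, the subtracted terms add up to at most $x(V)\le k$.

A set as in the second claim is separable. If it is non-empty, then $|N|-k<|N|/\gamma$. Since $1-1/\gamma=k/(\ell+1)$, this is equivalent to $|N|<\ell+1$.
\end{proof}

\paragraph{A Potential Function.}
Let $\kappa(S)$ be the expected number of live components that meet $S$. Adding $v\notin S$ increases this number, by one, exactly if the component of $v$ contains no node of $S$. Therefore
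\begin{equation}\label{eq:kappa}
  \kappa(S+v)-\kappa(S)=\fail_v(S).
\end{equation}
So the failure probabilities of all nodes are the marginal values of a single set function.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $x=x^p$. Among the maximizers of
\[
  \Phi(S):=\kappa(S)-\gamma\sum_{v\in S}\mu_v(x),
\]
choose a set $S$ of minimum cardinality. For $v\in S$ we have $\Phi(S-v)<\Phi(S)$, which by~\eqref{eq:kappa} reads $\fail_v(S-v)>\gamma\mu_v(x)$. Lemma~\ref{lem:pack} gives $|S|\le\ell$. For $v\notin S$ we have $\Phi(S+v)\le\Phi(S)$, which reads $\fail_v(S)\le\gamma\mu_v(x)$. For $v\in S$, the failure probability is $0$. The second inequality of the theorem is Lemma~\ref{lem:relax}.
\end{proof}

\paragraph{Tightness.}
The factor $\gamma$ cannot be improved. For $k\ge2$, this remains so on networks in which all failure probabilities are small.

\begin{lemma}\label{lem:tight}
Let $\ell\ge k$. Let $G$ be a star with $\ell+1$ leaves and all edge weights equal to $w<1$, and let each leaf be a community. Then every set $S$ with $|S|\le\ell$ satisfies
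\[
  \max_{C\in\CCC}\fail_C(S)\ \ge\ 1-w\ \ge\ \frac{\gamma}{1+w(1-w)^{k-1}}\cdot\fail^* .
\]
The factor on the right equals $\gamma$ for $w=0$, and it tends to $\gamma$ as $w\to1$ if $k\ge2$.
\end{lemma}
\begin{proof}
Some leaf is not in $S$, and it stays uninformed whenever its edge is not live. Now consider the lottery that seeds $k$ leaves chosen uniformly at random. A given leaf is not seeded with probability $1/\gamma$. In that case it stays uninformed with probability $(1-w)+w(1-w)^k$. Hence $\fail^*\le(1-w)(1+w(1-w)^{k-1})/\gamma$.
\end{proof}

\subsection{Hardness on Directed Networks}\label{sec:hard}
In this subsection, networks are directed and all arcs have weight $1$.

\paragraph{The Gap between the Problems.}
Becker et al.~\cite{BDGG} prove that $\opt_\PPP\le\frac{e}{e-1}\opt_\XXX$. The next lemma, with $b=1$, shows that this is tight. For larger $b$, it shows that no version of Theorem~\ref{thm:main} holds on directed networks, even if the set is replaced by a node-based lottery.

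\begin{lemma}\label{lem:gap}
For all $b\ge1$ and $\eps\in(0,1)$, there is a directed network with disjoint communities such that
\begin{enumerate}
\item $\opt_\PPP(G,\CCC,1)\ge1-\eps$,
\item every set $S$ with $|S|\le b$ has $\min_C\sigma_C(S)\le\eps$, and
\item every node-based lottery $x$ with $x(V)\le b$ has $\min_C\sigma_C(x)\le1-e^{-b}+\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $t>b$ with $(1-b/t)^t\ge e^{-b}-\eps/2$, and a set $L$ of at least $t/\eps$ sources. For each $B\subseteq L$ of size $t$, add a community $C_B$ of $M\ge2b/\eps$ new nodes, each with an incoming arc from every source in $L\setminus B$. A uniformly random source reaches $C_B$ with probability $1-t/|L|\ge1-\eps$, which proves the first claim.

For the second claim, choose $B\supseteq S\cap L$. The only informed members of $C_B$ are then its seeds, so $\sigma_{C_B}(S)\le b/M$.

For the third claim, let $B$ consist of $t$ sources with the largest values of $x$. Every other source has $x_u\le\theta:=b/t$. By concavity of $s\mapsto\ln(1-s)$, it satisfies $1-x_u\ge(1-\theta)^{x_u/\theta}$. Thus
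\[
  \fail_{C_B}(x)=\Big(1-\frac{x(C_B)}{M}\Big)\prod_{u\in L\setminus B}(1-x_u)
  \ \ge\ \Big(1-\frac bM\Big)(1-\theta)^{t}\ \ge\ e^{-b}-\eps.\qedhere
\]
\end{proof}

\paragraph{Hardness of Approximation for the Set-Based Problem.}
We adapt the usual iterated covering argument~\cite{Feige} to a budget that holds only in expectation. We use the theorem of Dinur and Steurer~\cite{DS}: for every $\delta>0$, it is NP-hard to approximate \textsc{Set Cover} on $\nu$ elements within a factor of $(1-\delta)\ln\nu$.

\begin{theorem}\label{thm:hard}
Fix $c\ge1$ and $0<\eps<e^{-c}$. Unless $P=NP$, no polynomial-time algorithm, given a directed instance with $\opt_\PPP(G,\CCC,k)=1$, always lists a lottery $p$ of expected size at most $ck$ with $\min_C\sigma_C(p)\ge1-e^{-c}+\eps$. This holds for a single community, and also if all communities are single nodes.
\end{theorem}
\begin{proof}
Suppose that there is such an algorithm. Take a \textsc{Set Cover} instance with $\nu$ elements and optimum $k$. We may assume that $k$ is known, by trying all values and keeping the smallest cover found. We build a cover in rounds.

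Let $Y$ be the set of uncovered elements and $y=|Y|$. If $y<2/\eps$, we finish with one set per element. Otherwise, form a network with a node for each set, a node for each element of $Y$, and an arc from each set to each of its elements in $Y$. The communities are either $Y$ itself or the singletons of $Y$. In both cases the optimum is $1$, and we run the algorithm to obtain $p$. Replacing each seeded element by a set that contains it, we may assume that $p$ seeds only sets.

Let $y(S)$ count the elements of $Y$ that $S$ leaves uncovered, so that $\E_{S\sim p}[y(S)]\le(e^{-c}-\eps)y$. Define $h(S)=\ln\frac{y+1}{y(S)+1}\ge0$. By Jensen's inequality,
\[
  \E_{S\sim p}[h(S)]\ \ge\ -\ln\Big(e^{-c}-\eps+\frac1{y+1}\Big)\ \ge\ -\ln\big(e^{-c}-\eps/2\big)=:c'>c .
\]
Together with $\E_{S\sim p}[|S|]\le ck$, this shows that the support of $p$ contains a set $S$ with $h(S)>0$ and $|S|\le\frac{c}{c'}k\,h(S)$. We add $S$ to the cover and start the next round.

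Each round covers a new element, and the values $h(S)$ telescope. The cover therefore has at most $\frac{c}{c'}k\ln(\nu+1)+2/\eps$ sets. Since $c/c'<1$ is a constant, this is at most $(1-\delta)k\ln\nu$ for a fixed $\delta>0$ and all large $\nu$.
\end{proof}

For $c=1$, this matches the ratio $1-1/e$ of~\cite{BDGG}. The same proof excludes randomized algorithms unless $NP\subseteq BPP$.

\section{Approximation Algorithms}\label{sec:alg}
We return to undirected networks. Our algorithms solve the linear relaxation on sampled live-edge graphs and then round by local search on $\kappa$. Fix $\eps,\delta\in(0,1)$. Polynomial time means polynomial in the input size, $1/\eps$ and $\log(1/\delta)$.

\paragraph{Approximation via Sampling.}
Draw $T$ independent live-edge graphs, and let $R_v^t$ be the component of $v$ in the $t$-th graph. Let $\tilde\mu_v$, $\tilde\fail_v$ and $\tilde\kappa$ be the empirical versions of $\mu_v$, $\fail_v$ and $\kappa$. For example, $\tilde\mu_v(x)=\frac1T\sum_t(1-x(R_v^t))^+$. Equation~\eqref{eq:kappa} also holds for $\tilde\kappa$ and $\tilde\fail_v$. Each algorithm below chooses an accuracy $\eta\in(0,1)$.

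\begin{lemma}\label{lem:sample}
Let $M=\lceil4n/\eta\rceil$ and $T\ge2\eta^{-2}\big(n\ln(M+1)+\ln(4n/\delta)\big)$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:good}
  |\tilde\mu_v(x)-\mu_v(x)|\le\eta\qquad\text{for all }v\in V\text{ and }x\in[0,1]^V .
\end{equation}
\end{lemma}
\begin{proof}
Consider the $(M+1)^n$ vectors whose coordinates are multiples of $1/M$. By Hoeffding's inequality, the error for one such vector and one node exceeds $\eta/2$ with probability at most $2e^{-T\eta^2/2}$. By the union bound, with probability at least $1-\delta/2$ no error exceeds $\eta/2$. Every $x$ is within $\ell_1$-distance $\eta/4$ of such a vector, and both $\mu_v$ and $\tilde\mu_v$ are $1$-Lipschitz in this distance.
\end{proof}

From now on we assume~\eqref{eq:good}. Taking $x=\ones_S$ shows that $|\tilde\fail_v(S)-\fail_v(S)|\le\eta$ for all $v$ and $S$.

\paragraph{The Linear Program.}
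Given quotas $\theta_C$ for $C\in\CCC$, we minimize $\max_C(\tilde\mu_C(x)-\theta_C)$ over $x\in\XXX$. This is a linear program of polynomial size, with a variable $z_{vt}\ge\max\{0,1-x(R^t_v)\}$ for each node and each sample. Suppose that some $p\in\PPP$ has $\fail_C(p)\le\theta_C$ for all $C$. By Lemma~\ref{lem:relax} and~\eqref{eq:good}, an optimal solution $x$ then satisfies
\begin{equation}\label{eq:lp}
  \tilde\mu_C(x)\le\theta_C+\eta\qquad\text{for all }C\in\CCC .
\end{equation}
If all quotas are equal, their value does not affect the optimal solutions. We can therefore obtain~\eqref{eq:lp} with $\theta_C=\fail^*$ without knowing $\fail^*$.

\paragraph{Local Search.}
The next lemma is the algorithmic form of the potential argument.

\begin{lemma}\label{lem:local}
Given $U\subseteq V$ and thresholds $b_v\ge0$ for $v\in U$, we can compute in polynomial time a set $S\subseteq U$ with
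\[
  \fail_v(S-v)>b_v\quad\text{for }v\in S
  \qquad\text{and}\qquad
  \fail_v(S)\le b_v+4\eta\quad\text{for }v\in U .
\]
\end{lemma}
\begin{proof}
Start with $S=\emptyset$. As long as possible, add a node $v\in U\setminus S$ with $\tilde\fail_v(S)\ge b_v+3\eta$, or remove a node $v\in S$ with $\tilde\fail_v(S-v)\le b_v+\eta$. By~\eqref{eq:kappa}, each move increases $\tilde\kappa(S)-\sum_{v\in S}(b_v+2\eta)$ by at least $\eta$. This quantity starts at $0$ and never exceeds $n$, so there are at most $n/\eta$ moves. When no move is left, both claims follow from~\eqref{eq:good}.
\end{proof}

\subsection{Deterministically Choosing Seeds}

\begin{theorem}\label{thm:det}
There is a polynomial-time algorithm that, given an undirected network, communities $\CCC$ and integers $\ell\ge k$, computes with probability at least $1-\delta$ a set $S$ with $|S|\le\ell$ and
\[
  \fail_C(S)\ \le\ \frac{\ell+1}{\ell+1-k}\cdot\fail^*+\eps\qquad\text{for all }C\in\CCC .
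\]
More generally, given quotas such that some $p\in\PPP$ has $\fail_C(p)\le\theta_C$ for all $C$, it achieves $\fail_C(S)\le\gamma\theta_C+\eps$ for all $C$.
\end{theorem}
\begin{proof}
The first statement is the case $\theta_C=\fail^*$ of the second. Let $\eta=\eps/(6(k+1))$, and compute $x\in\XXX$ satisfying~\eqref{eq:lp}. Apply Lemma~\ref{lem:local} with $U=V$ and $b_v=\gamma(\tilde\mu_v(x)+\eta)$. Since $b_v\ge\gamma\mu_v(x)$, Lemma~\ref{lem:pack} shows that $|S|\le\ell$. Averaging over a community gives
\[
  \fail_C(S)\le\gamma(\tilde\mu_C(x)+\eta)+4\eta\le\gamma\theta_C+6\gamma\eta\le\gamma\theta_C+\eps.\qedhere
\]
\end{proof}

The proof uses only~\eqref{eq:lp}, so it also applies to seed minimization. Let $k^*\ge1$ be the least integer budget with which a lottery meets given quotas. Take the first $k$ for which~\eqref{eq:lp} is feasible, so that $k\le k^*$, and set $\ell=2k-1$. We obtain fewer than $2k^*$ seeds with $\fail_C(S)\le2\theta_C+\eps$ for all $C$.

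\subsection{Probabilistically Choosing Nodes}
Thinning the seed set restores the budget $k$. Adding independent seeds instead brings the ex-ante factor arbitrarily close to $1$, while keeping the guarantee in every outcome.

\begin{corollary}\label{cor:node}
On an undirected network with arbitrary communities, each of the following can be computed in polynomial time with probability at least $1-\delta$.
\begin{enumerate}
\item A node-based lottery $y\in\XXX$ with $\min_C\sigma_C(y)\ge(1-\sqrt{\fail^*})^2-\eps$, and a lottery over sets of at most $k$ seeds with the same guarantee.
\item For a given $c>0$, a node-based lottery $y$ with $y(V)\le(2+c)k$ and $\max_C\fail_C(y)\le(1+e^{-c})\fail^*+\eps$, every outcome $S'$ of which has $\max_C\fail_C(S')\le2\fail^*+\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use Theorem~\ref{thm:det} with error $\eps/2$ and one common sample, so that $\eta\le\eps/4$.

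For the first part, compute its output $S_\ell$ for each $\ell=k,\dots,n-1$, and put $S_n=V$. Consider the lottery $y=\frac k\ell\ones_{S_\ell}$, or a uniformly random subset of $S_\ell$ of size $\min\{k,|S_\ell|\}$. In both cases each node of $S_\ell$ is selected with probability at least $k/\ell$. Hence every node $v$ is informed with probability at least $\frac k\ell\sigma_v(S_\ell)$.

Let $s=\sqrt{\fail^*}<1$ and $\ell=\min\{n,\lfloor k/(1-s)\rfloor\}$, so that $k/\ell\ge1-s$. If $\ell<n$, then $1/\gamma=1-k/(\ell+1)>s$, and hence $\fail_C(S_\ell)\le s+\eps/2$ for all $C$. The same bound is trivial if $\ell=n$. Thus $\frac k\ell\min_C\sigma_C(S_\ell)\ge(1-s)^2-\eps/2$. The algorithm chooses the $\ell$ that maximizes the empirical version of this quantity, which loses at most $2\eta\le\eps/2$.

For the second part, let $x$ and $S$ be the vector and the set computed for $\ell=2k-1$. Put $y_u=1$ for $u\in S$ and $y_u=\min\{1,cx_u\}$ otherwise. Then $y(V)\le(2+c)k$, and every outcome contains $S$. Given $R_v$, the node $v$ stays uninformed with probability $0$ if $R_v$ meets $S$, and with probability at most $e^{-c\,x(R_v)}$ otherwise. By convexity, $e^{-ct}\le(1-e^{-c})(1-t)^++e^{-c}$ for all $t\ge0$. Therefore
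\[
  \fail_v(y)\le(1-e^{-c})\,\mu_v(x)+e^{-c}\,\fail_v(S).
\]
Average over $C$, and use $\mu_C(x)\le\fail^*+2\eta$ and $\fail_C(S)\le2\fail^*+\eps/2$.
\end{proof}

The approximation ratio in the first part is $(1-\sqrt{\fail^*})/(1+\sqrt{\fail^*})$, up to the additive error. It exceeds $1-1/e$ when $\fail^*\le0.05$, and it tends to $1$ as $\fail^*\to0$. In particular, the gap of Lemma~\ref{lem:gap} between set-based and node-based lotteries vanishes on undirected networks as $\fail^*\to0$.

\subsection{Probabilistically Choosing Sets}
For individual fairness, we can replace the square root by a constant factor.

\begin{theorem}\label{thm:five}
Let $G$ be an undirected network and $\CCC=\{\{v\}:v\in U\}$ for some non-empty $U\subseteq V$. There is a polynomial-time algorithm that, with probability at least $1-\delta$, lists a lottery $p$ over sets of at most $k$ seeds with
\[
  \fail_v(p)\le5\fail^*+\eps\qquad\text{for all }v\in U .
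\]
\end{theorem}

The algorithm starts from the result of the local search and deletes seeds one at a time. It prefers seeds that are likely to be informed by the remaining ones. For a separable set $N$, define
\[
  W(N):=\sum_{v\in N}\frac1{\fail_v(N-v)} .
\]
Lemma~\ref{lem:share} controls both the harm of a deletion and its effect on $W$.

\begin{lemma}\label{lem:delete}
Let $N$ be a non-empty set with $\fail_v(N-v)\ge b>0$ for all $v\in N$.
\begin{enumerate}
\item For every $u\in V$, it holds that $\displaystyle\sum_{v\in N}\frac{\fail_u(N-v)-\fail_u(N)}{\fail_v(N-v)}\le1$.
\item For every $v\in N$, it holds that $W(N-v)\ge W(N)-2/b$.
\end{enumerate}
\end{lemma}
\begin{proof}
The difference $\fail_u(N-v)-\fail_u(N)$ is the probability that $R_u\cap N=\{v\}$. Since the live components partition $V$, this is the event that $u\in R_v$ and $R_v\cap(N-v)=\emptyset$. The term for $v$ in the first claim is therefore $a_N(v,u)$, and Lemma~\ref{lem:share} applies.

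For the second claim, let $N'=N-v$ and $u\in N'$. Then
\[
  \fail_u(N-u)=\fail_u(N'-u)\cdot\big(1-a_{N'}(u,v)\big),
\]
and consequently
\[
  \frac1{\fail_u(N-u)}-\frac1{\fail_u(N'-u)}=\frac{a_{N'}(u,v)}{\fail_u(N-u)}\le\frac{a_{N'}(u,v)}{b}.
\]
By Lemma~\ref{lem:share} for $N'$, these differences add up to at most $1/b$. The term of $v$ itself, which disappears from $W$, is at most $1/b$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Let $\eta=\eps/118$. Compute $x\in\XXX$ satisfying~\eqref{eq:lp} with $\theta_C=\fail^*$, and put $\psi=\max_{v\in U}\tilde\mu_v(x)+10\eta$. Then
\[
  \mu_v(x)\le\psi\quad\text{for all }v\in U,
  \qquad\text{and}\qquad
  10\eta\le\psi\le\fail^*+11\eta .
\]
Lemma~\ref{lem:local} with $b_v=3\psi$ yields a set $N_0\subseteq U$ with $\fail_u(N_0)\le3\psi+4\eta$ for $u\in U$, and with $\fail_v(N_0-v)>3\psi$ for $v\in N_0$. If $|N_0|\le k$, we output $N_0$.

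Otherwise, let $d=|N_0|-k$. For $i=0,\dots,d-1$, obtain $N_{i+1}$ from $N_i$ by deleting one node $v$, chosen with probability proportional to $1/\tilde\fail_v(N_i-v)$. The final set $N_d$ has $k$ nodes.

Each $N_i$ is a subset of $N_0$, so it satisfies the hypothesis of Lemma~\ref{lem:delete} with $b=3\psi$. Lemma~\ref{lem:pack} gives $W(N_0)\ge d/\psi$. By the second part of Lemma~\ref{lem:delete}, in every run of the process
\[
  W(N_i)\ \ge\ \frac{d-2i/3}{\psi}.
\]
Since $\fail_v(N_i-v)\ge3\psi\ge30\eta$, the estimates $\tilde\fail_v(N_i-v)$ have relative error at most $1/30$. The probability of deleting $v$ from $N_i$ is thus at most
\[
  \frac{31}{29}\cdot\frac1{\fail_v(N_i-v)\,W(N_i)} .
\]
By the first part of Lemma~\ref{lem:delete}, every node $u$ satisfies
\[
  \E\big[\fail_u(N_{i+1})-\fail_u(N_i)\mid N_i\big]\ \le\ \frac{31}{29}\cdot\frac1{W(N_i)}\ \le\ \frac{31}{29}\cdot\frac{\psi}{d-2i/3}.
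\]
Summing over $i$, the expected total increase is at most
\[
  \frac{31}{29}\,\psi\int_0^d\frac{dt}{d-2t/3}=\frac{31}{29}\cdot\frac{3\ln3}{2}\,\psi<2\psi .
\]
Hence $\E[\fail_u(N_d)]\le5\psi+4\eta\le5\fail^*+\eps/2$ for all $u\in U$.

To list a lottery, repeat the deletion process $\lceil2\eps^{-2}\ln(2n/\delta)\rceil$ times independently, and let $p$ be uniform over the results. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ this adds at most $\eps/2$ to the failure probability of every node.
\end{proof}

\section{Conclusion}
On undirected networks under the Independent Cascade model, every lottery has a deterministic substitute that serves all users at once. We determined the exact trade-off between the size of this substitute and the increase in failure probability, and attained it in polynomial time, up to an additive error, for arbitrary communities. On directed networks, no such trade-off exists and the ratio $1-1/e$ for lotteries is optimal unless $P=NP$.

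Two questions remain open. First, can failure probability $O(\fail^*)+\eps$ be reached with budget $k$ for arbitrary communities? Our proof of Theorem~\ref{thm:five} relies on all targets sharing one threshold. Second, can $O(k)$ seeds on an undirected network always be found efficiently that come within an additive $\eps$ of the optimal spread of $k$ seeds, with a constant that does not depend on $\eps$? A positive answer would carry the separation from directed networks over to campaigns that reach only a small part of the population.

\end{document}
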